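# Supporting Prices for XOS Valuations: Polynomially Many Demand Queries Lose a Factor (1 − o(1)) ln n

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative item prices are *α-supporting* for a valuation on $n$ items if no bundle costs more than its value and the prices sum to at least a $1/\alpha$ fraction of the value of all items. Every XOS valuation has 1-supporting prices. Badanidiyuru et al. used $O(\log n)$-supporting prices to sketch valuations, and asked whether polynomially many demand queries can find better prices when the valuation is XOS.

We show that they cannot, and we determine the best ratio almost exactly. Consider randomized algorithms that make $q\ge n^3$ queries, and suppose that $L=\ln(n/\ln q)$ exceeds an absolute constant.

1. With value and demand queries, the best ratio lies between $L-\ln L-O(1)$ and $L-\ln L+\ln\ln L+O(1)$. For polynomial $q$ it is $\ln n-(2+o(1))\ln\ln n$. The lower bound allows arbitrary bundle prices in the queries.
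2. With value queries alone, the best ratio is $L\pm O(1)$.

Thus every constant ratio requires $2^{\Omega(n)}$ queries. In contrast, if the valuation is known to have at most $R$ clauses, a randomized algorithm achieves a constant ratio with $O(n^2+R)$ queries.

Finally, we consider the quadratic program that Badanidiyuru et al. approximate within $O(\log^4 n)$. With polynomially many value and demand queries, its best ratio is $\Theta(\log n)$.

## 1 Introduction

A *valuation* on a set $N$ of $n$ items is a monotone function $f:2^N\to\mathbb R_+$ with $f(\emptyset)=0$. It is *subadditive* if $f(S\cup T)\le f(S)+f(T)$ for all $S,T$. It is *XOS* if it is the maximum of finitely many nonnegative additive functions, called its *clauses*. Write $x(T)=\sum_{i\in T}x_i$ and
$$P_f=\{x\in\mathbb R_+^N : x(T)\le f(T)\text{ for all }T\subseteq N\}.$$

**Definition 1.1.** A vector $p$ is *$\alpha$-supporting* for $f$ if $p\in P_f$ and $p(N)\ge f(N)/\alpha$.

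To define prices for a smaller bundle, restrict $f$ to it. A valuation is XOS exactly when every bundle has 1-supporting prices, and algorithms for XOS bidders commonly use the class through this property. They often assume an *XOS oracle* that returns such prices, in addition to the usual oracles [7, 11]. In cooperative game theory, 1-supporting prices are the core allocations of the cost game $f$.

The usual oracles answer two kinds of queries. A *value query* returns $f(S)$. A *demand query* specifies item prices $\pi\ge0$ and returns a bundle maximizing $f(S)-\pi(S)$. For submodular valuations, $n$ value queries yield 1-supporting prices [7, 9]. For subadditive valuations, Dobzinski [6] finds $O(\log n)$-supporting prices with demand queries. Bhawalkar and Roughgarden [3] show that prices with ratio $\ln n+O(1)$ exist. For that class, a logarithmic loss is unavoidable even with full information.

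Badanidiyuru, Dobzinski, Fu, Kleinberg, Nisan and Roughgarden [1] use Dobzinski's procedure inside their sketching algorithm, as do Cohavi and Dobzinski [5]. Footnote 3 of [1] asks whether polynomially many demand queries can beat $O(\log n)$ for XOS valuations, where exact prices are guaranteed to exist.

Our main result is a negative answer. With polynomially many queries, no randomized algorithm achieves a ratio below
$$\ln n-2\ln\ln n-O(1)$$
(Theorem 3.1). We also show that $O(n)$ queries achieve $\ln n-\ln\ln n+7$ for every subadditive valuation (Theorem 2.2). So the XOS promise does not improve even the leading constant.

The lower bound holds when a query may put an arbitrary price on each bundle, which includes exact maximization of $f$ under any constraint. Allowing additive error does not help either. For every algorithm making $2^{o(n)}$ queries, there is an XOS valuation on which it almost always places 99% of its total price on a bundle worth at most 1% of $f(N)$ (Theorem 3.2).

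We give deterministic algorithms that nearly match the lower bound over the range of budgets stated in the abstract (Corollary 3.1). For polynomial budgets of at least $n^3$, the best ratio for XOS valuations is
$$\ln n-\ln\ln n\pm O(1)\quad\text{with value queries,}$$
$$\ln n-(2+o(1))\ln\ln n\quad\text{with value and demand queries.}$$
Demand queries therefore help, but only in the second-order term. We leave open an additive gap of $\ln\ln L+O(1)$ for demand queries.

The hard valuations must have many clauses: with polynomially many clauses, a constant ratio is achievable (Section 4). We also determine, up to a constant factor, how well one can solve the quadratic program for which [1] uses supporting prices (Section 5). Our lower bounds concern these two computational tasks. We do not claim that the sketching ratio itself must contain a logarithm.

We know of no earlier value- or demand-query lower bound for supporting prices of XOS valuations. The closest work is by Chawla and Dang [4]. They prove an exponential lower bound in this query model for a different object, random item scores for subadditive valuations. Bei, Chen and Zhang [2] find core allocations in polynomially many trials, using an oracle that names a violated coalition.

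### 1.1 Finding Supporting Prices: a Brief Overview

The standard ways to certify prices (Lemma 2.1) use only the slope of $f$. If $f(S)=h(|S|)$ with $h$ concave, a bundle of size $s$ certifies a total price of about $sh'(s)$. For logarithmic $h$ this is about 1 at every scale, although $f(N)\approx\ln n$.

We show that no algorithm can safely charge much more. Choose a random set $T$ of density $\theta$, and let a buyer cover all of $T$ at cost about $\theta$. Removing $T$ from a typical bundle lowers its value by only about $\theta$, so queries do not detect the change. Yet the total price must now be at most about 1. The modified valuation is still XOS.

Hiding a cheap random set is a method of Goemans et al. [12] and Svitkina and Fleischer [15]. It also appears in Sections 3.2 and 3.3 of [1], and our modified valuation is a min-cost-cover function in the sense of that paper. Our contribution is to combine it with a logarithmic profile, which hides the set at all scales at once.

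The construction has two losses. Removing a $\theta$ fraction of a bundle really costs $-\ln(1-\theta)=\theta+\Theta(\theta^2)$. Also, scales below $(\ln q)/\theta$ are unusable, because queries of that size can contain unusually many items of $T$. The resulting bound is roughly $(1-O(\theta))(L-\ln(1/\theta))$, which is best near $\theta=1/L$.

Our demand-query algorithm exploits both losses. It mixes one price vector that has slack on expensive bundles with another that has been checked on all small bundles. For value queries, a different construction avoids the first loss and lets us take $\theta=1/2$.

Throughout, we count only queries. A randomized algorithm must succeed with probability at least $2/3$ on every valuation in the class, however ties in demand are broken. Our hard instances break ties by a fixed order on bundles.

## 2 Approximating Supporting Prices using Value and Demand Queries

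We start from two known facts. The first underlies [6]. The second is used, for example, by Dütting et al. [8], whose scaling lemma also deletes items one at a time. Let $\mu^S$ be the vector with $\mu_i^S=f(S)-f(S\setminus\{i\})$. It vanishes outside $S$.

**Lemma 2.1.** *(a) If $f$ is subadditive and $D$ is demanded at the uniform price $\lambda$, then $\lambda1_D\in P_f$. (b) If $f$ is XOS, then $\mu^S\in P_f$ for every $S$.*

*Proof.* For (a), we have $f(T)\ge f(D)-f(D\setminus T)\ge\lambda|D\cap T|$. For (b), take a clause $a$ with $a(S)=f(S)$. For $i\in S$ we have $f(S\setminus\{i\})\ge f(S)-a_i$, so $0\le\mu^S\le a$. ∎

**Theorem 2.1.** *Let $1\le k\le n$ be an integer. For XOS valuations, a deterministic algorithm finds $(1+\ln(n/k))$-supporting prices with at most $n^2+2^k$ value queries.*

*Proof.* Let $S_n=N$. For $s=n,\dots,k+1$, obtain $S_{s-1}$ from $S_s$ by deleting an item of smallest marginal value. Query all subsets of $S_k$, and compute 1-supporting prices for $S_k$ by linear programming. This vector and all the vectors $\mu^{S_s}$ lie in $P_f$. Output the one with the largest total, $W$. The deletion from $S_s$ loses at most $W/s$, so
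$$f(N)\le W+\sum_{s=k+1}^n W/s\le W(1+\ln(n/k)).\qquad∎$$

Demand queries give a further saving. Its form recalls Slavík's bound for unweighted greedy set cover [14].

**Theorem 2.2.** *Let $1\le j\le n/e$ be an integer, and let $\ell=\ln(n/j)$. For XOS valuations, a deterministic algorithm finds $(\ell-\ln\ell+7)$-supporting prices with $O(n)$ demand queries and $O(n)+(e\ell)^j$ value queries. For $j=1$, this holds for all subadditive valuations.*

Let $U(\lambda)=\max_S\{f(S)-\lambda|S|\}$ for $\lambda\ge0$. This function is convex and piecewise linear, with at most $n+1$ pieces. Standard parametric search finds it with $O(n)$ queries: start with the lines of $N$ and $\emptyset$, query at their intersection, and recurse on both sides if the answer lies strictly above them.

The search also gives a demanded bundle $D_\lambda$ for each $\lambda>0$, constant on each piece. At a breakpoint we use the piece on the left. Away from breakpoints, $U'(\lambda)=-|D_\lambda|$.

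Put $\alpha=\ell-\ln\ell+7\ge8$. We may assume $f(N)>0$ and scale so that $f(N)=\alpha$. The goal is then a vector in $P_f$ with total at least 1.

**Algorithm.**

1. If $\lambda|D_\lambda|\ge1$ for some $\lambda$, output $\lambda1_{D_\lambda}$.
2. Let $\lambda_0=1/n$, and define $\lambda_1$ by $U(\lambda_1)=2$. Set
$$\Lambda=\ln\frac{\lambda_1}{\lambda_0},\qquad x=\frac1\Lambda\int_{\lambda_0}^{\lambda_1}1_{D_\lambda}\,d\lambda,\qquad D=D_{\lambda_1},\qquad\gamma=j\lambda_1.$$
3. Query every subset of $D$ of size at most $j$. Find $y\ge0$, supported on $D$, with $y(D)=2$ and $y(T)\le f(T)$ for all these subsets. If $|D|\le j$, output $y$.
4. Otherwise output $p=(1-\varepsilon)x+\varepsilon y$, where $\varepsilon=\gamma/33$.

An output in Step 1 is correct by Lemma 2.1. Assume from now on that $|D_\lambda|<1/\lambda$ for all $\lambda>0$. Since $U(\lambda_0)\ge\alpha-1>2$, we have $\lambda_1>\lambda_0$. Let
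$$V=U(\lambda_0)-U(\lambda_1)=\int_{\lambda_0}^{\lambda_1}|D_\lambda|\,d\lambda.$$
Then
$$\ell-\ln\ell+4\le V\le\Lambda=\ell+\ln\gamma.\tag{2.1}$$
In particular, $x(N)=V/\Lambda\le1$, $\Lambda\ge\max\{1,\ell/2\}$, and $\gamma>1/\ell$. Hence $|D|<j/\gamma<j\ell$, and Step 3 makes at most $(e\ell)^j$ queries.

The vector $y$ exists because $f(D)\ge2$. If $f$ is XOS, scale down 1-supporting prices for $D$. If $j=1$ and $f$ is subadditive, scale down the singleton values on $D$. When $|D|\le j$, the vector $y$ lies in $P_f$ and is a correct output.

It remains to analyze Step 4. There $j<|D|<j/\gamma$, so $\gamma<1$.

**Claim 2.1.** *For every $T$, we have $x(T)+x(T)^2/8\le f(T)$.*

*Proof.* Fix $\eta\ge0$ and write $\lambda'=(1+\eta)\lambda$. By the definition of $U$,
$$f(D_\lambda\setminus T)\le U(\lambda')+\lambda'|D_\lambda\setminus T|,\qquad U(\lambda)\ge U(\lambda')+\eta\lambda|D_{\lambda'}|.$$
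Combining these with $f(T)\ge f(D_\lambda)-f(D_\lambda\setminus T)$ gives
$$\frac{f(T)}\lambda\ge(1+\eta)|D_\lambda\cap T|-\eta\bigl(|D_\lambda|-|D_{\lambda'}|\bigr).\tag{2.2}$$
Since $U$ is nonincreasing and $n$-Lipschitz,
$$\int_{\lambda_0}^{\lambda_1}|D_{\lambda'}|\,d\lambda=\frac{U((1+\eta)\lambda_0)-U((1+\eta)\lambda_1)}{1+\eta}\ge\frac{V-\eta}{1+\eta}.$$
So the integral of $|D_\lambda|-|D_{\lambda'}|$ is at most $\eta(V+1)\le2\eta\Lambda$. Integrate (2.2) over $[\lambda_0,\lambda_1]$ and divide by $\Lambda$ to obtain
$$f(T)\ge(1+\eta)x(T)-2\eta^2.$$
Now take $\eta=x(T)/4$. ∎

**Claim 2.2.** *For every $T$, we have $y(T)\le f(T)+f(T)^2/\gamma$.*

*Proof.* Lemma 2.1 gives $|T\cap D|\le f(T)/\lambda_1$. So $T\cap D$ splits into at most $1+f(T)/\gamma$ parts of size at most $j$. Each part has $y$-price at most $f(T)$. ∎

*Proof of Theorem 2.2.* We first check that $p\in P_f$. Let $\phi=f(T)$. Since $p(N)\le2$, we may assume $\phi<2$. Then $x(T)\le\phi-\phi^2/32$. Indeed, this is immediate if $x(T)\le\phi/2$, and otherwise it follows from Claim 2.1. Using Claim 2.2 and $\varepsilon<1/33$,
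$$p(T)\le\phi-\phi^2\Bigl(\frac{1-\varepsilon}{32}-\frac1{33}\Bigr)\le\phi.$$

For the total, note that $\ln z-4\le z/66$ for all $z>0$. By (2.1),
$$\Lambda-V\le\ln(\gamma\ell)-4\le\gamma\ell/66\le\varepsilon\Lambda.$$
Hence $p(N)=(1-\varepsilon)V/\Lambda+2\varepsilon\ge V/\Lambda+\varepsilon\ge1$. ∎

## 3 Lower bounds

Both constructions use the increasing concave function
$$h_\kappa(s)=\int_0^s\frac{dt}{(\sqrt t+\sqrt\kappa)^2}=2\ln(1+r)-\frac{2r}{1+r},\qquad r=\sqrt{s/\kappa},$$
where $\kappa>0$. The integrand is at most $1/\kappa$ and at most $1/(4\sqrt{t\kappa})$. Thus, for $s>0$,
$$\ln(s/\kappa)-2\le h_\kappa(s)\le\min\Bigl\{\frac s\kappa,\ \frac12\sqrt{\frac s\kappa}\Bigr\}.\tag{3.1}$$
This profile is chosen to fit the following form of the Chernoff bound.

**Lemma 3.1.** *Let $T$ contain each item independently with probability $\theta\in(0,1)$. Fix $S$, and put $a=|S\cap T|$ and $b=|S\setminus T|$. For $k>0$,*
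$$\Pr\bigl[\sqrt{(1-\theta)a}>\sqrt{\theta b}+\sqrt k\bigr]\le e^{-k}.$$

*Proof.* Let $s=|S|$. If the event is nonempty, it has the form $\{a\ge\rho s\}$, where $\rho s$ is the least value of $a$ satisfying the inequality. Then $\rho>\theta$, and the Chernoff bound gives probability at most $\exp(-s\,\mathrm{KL}(\rho\|\theta))$. Put $B=\sqrt{\rho\theta}+\sqrt{(1-\rho)(1-\theta)}$. By Jensen's inequality,
$$\mathrm{KL}(\rho\|\theta)\ge-2\ln B\ge1-B^2=\bigl(\sqrt{(1-\theta)\rho}-\sqrt{\theta(1-\rho)}\bigr)^2>k/s.\qquad∎$$

### 3.1 A Nearly Tight Lower Bound for Demand Queries

A *bundle-price query* specifies a function $\pi:2^N\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It returns a bundle $S$ maximizing $f(S)-\pi(S)$, together with $f(S)$. Value and demand queries are special cases.

**Theorem 3.1.** *Let $q\ge n$ and $k=\ln(20(q+1))$, and suppose that $\ell=\ln(n/k)\ge2$. If a randomized algorithm finds $\alpha$-supporting prices for XOS valuations with $q$ bundle-price queries, then*
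$$\alpha\ge\ell-\ln\ell-14.$$

The proof uses three lemmas. The first also follows from Edmonds' polymatroid intersection theorem [9]. We give a direct argument.

**Lemma 3.2.** *Let $g$ be a submodular valuation, $T\subseteq N$ and $c\ge0$. Then $f(S)=\min\{g(S),\,c+g(S\setminus T)\}$ is XOS.*

*Proof.* Fix $S$ and order it with $S\setminus T$ first. Give each item of $S$ its marginal $g$-value with respect to its predecessors, and give all other items zero. By submodularity this vector $x$ lies in $P_g$. It satisfies $x(S\setminus T)=g(S\setminus T)$ and $x(S)=g(S)$.

If $x(T)>c$, scale down the coordinates in $T$ so that they sum to $c$. Now $x(S)=f(S)$. Every bundle $A$ satisfies both $x(A)\le g(A)$ and $x(A)\le c+g(A\setminus T)$. So $f$ is the maximum of the vectors obtained in this way. ∎

**Lemma 3.3.** *Let $\theta\in(0,1)$, $k>0$, $\kappa=k/\theta$ and $c=\theta/(1-\theta)$. Draw $T$ as in Lemma 3.1, and define the XOS valuations*
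$$f_0(S)=h_\kappa(|S|),\qquad f_T(S)=\min\{f_0(S),\,c+f_0(S\setminus T)\}.$$
*Fix a deterministic algorithm making at most $q$ bundle-price queries. With probability at least $1-(q+1)e^{-k}$, its runs on $f_0$ and $f_T$ coincide and $f_T(N)=f_0(N)$.*

*Proof.* Fix $S$. By Lemma 3.1, with probability at least $1-e^{-k}$ we have $a\le c(\sqrt b+\sqrt\kappa)^2$. In that case concavity gives
$$h_\kappa(a+b)-h_\kappa(b)\le a\,h_\kappa'(b)\le c,$$
so $f_T(S)=f_0(S)$.

Take a union bound over $N$ and the bundles returned in the run on $f_0$. These bundles do not depend on $T$. Suppose that $f_T=f_0$ on all of them. Since $f_T\le f_0$ everywhere, the first maximizer of each query under $f_0$ is also its first maximizer under $f_T$. By induction the runs coincide. ∎

The last lemma shows that $T$ often receives its share of the prices, with an error that does not depend on the variance.

**Lemma 3.4.** *If $0\le p_i\le M$ for all $i$, and $T$ is drawn as in Lemma 3.1, then $\Pr[p(T)\ge\theta p(N)-10M]\ge2/5$.*

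*Proof.* Let $\sigma^2$ be the variance of $p(T)$. If $\sigma\le10M$, Cantelli's inequality gives probability at least $1/2$.

Otherwise we use the Berry–Esseen theorem. For a sum of independent variables, the standardized distribution function differs from the normal one by at most $\sigma^{-3}$ times the sum of the third absolute central moments. (The best constant is below 1; see [13].) Here that sum is at most $M\sigma^2$. Hence $\Pr[p(T)\ge\theta p(N)]\ge1/2-M/\sigma\ge2/5$. ∎

*Proof of Theorem 3.1.* Use Lemma 3.3 with $\theta=1/\ell$. Fix the algorithm's random bits, and let $p$ be its output on $f_0$. With probability at least $19/20$, it also outputs $p$ on $f_T$, and
$$f_T(N)=h_\kappa(n)\ge\ell-\ln\ell-2.$$

Every singleton has $f_T$-value at most $1/\kappa$. So if $p\notin[0,1/\kappa]^N$, then $p$ is incorrect for every $f_T$. Otherwise Lemma 3.4 gives $p(T)\ge\theta p(N)-10\theta/k$ with probability at least $2/5$. On that event, if $p\in P_{f_T}$, then $p(T)\le f_T(T)\le c$ and therefore
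$$p(N)\le\frac1{1-\theta}+\frac{10}k\le1+\frac{12}\ell.$$
Here we used $\ell\ge2$ and $k\ge\ln n\ge\ell$.

Suppose that $\alpha<(\ell-\ln\ell-2)/(1+12/\ell)$. For every choice of random bits, the algorithm then fails with probability at least $2/5-1/20>1/3$ over $T$. By averaging, it fails with probability above $1/3$ on some fixed $f_T$, a contradiction. Finally,
$$\frac{\ell-\ln\ell-2}{1+12/\ell}\ge\ell-\ln\ell-14.\qquad∎$$

Taking $\theta$ close to 1 rules out additive approximations as well.

**Theorem 3.2.** *For every $\epsilon\in(0,1)$ there is $\beta>0$ such that the following holds for large $n$. Suppose a randomized algorithm makes at most $e^{\beta n}$ bundle-price queries and outputs $p\in\mathbb R_+^N$. Then there are a nonzero XOS valuation $f$ and a bundle $T$ with $f(T)\le\epsilon f(N)$ such that, on input $f$,*
$$\Pr[p(T)\ge(1-\epsilon)p(N)]\ge1-\epsilon.$$

*Proof.* Use Lemma 3.3 with $\theta=1-\epsilon^2/2$ and $k=2\beta n$. Then $f_T(T)\le2/\epsilon^2$. For small enough $\beta$, we have $f_0(N)\ge\ln(1/(4\beta))-2\ge2/\epsilon^3$.

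Fix the random bits, and let $p$ be the output on $f_0$. By Markov's inequality, $p(N\setminus T)>\epsilon p(N)$ has probability at most $\epsilon/2$. For large $n$, the conclusion of Lemma 3.3 also fails with probability at most $\epsilon/2$. By averaging, some fixed $T$ avoids both events with probability at least $1-\epsilon$ over the random bits. For this $T$ we have $f_T(N)=f_0(N)$, and we take $f=f_T$. ∎

### 3.2 A Tight Lower Bound for Value Queries

**Theorem 3.3.** *Let $q\ge1$ and $k=\ln(20(q+1))$. If a randomized algorithm finds $\alpha$-supporting prices for XOS valuations with $q$ value queries, then*
$$\alpha\ge\ln\frac n{40k}-2.$$

With value queries, the hidden valuation need not lie below the reference valuation. As in Feige, Mirrokni and Vondrák [10], it suffices that the two agree on nearly balanced bundles.

Let $\delta=\sqrt{2k}$, $\kappa=20\delta^2$ and $g(s)=1/4+h_\kappa(s)$. Define the submodular valuation $f_0$ by $f_0(S)=g(|S|)$ for $S\ne\emptyset$. Given $T$, call $S$ *balanced* if
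$$\Bigl|\sqrt{|S\cap T|}-\sqrt{|S\setminus T|}\Bigr|\le\delta.$$
Define
$$Q_T=\{x\ge0:\ x(T)\le\tfrac12,\ \ x(S)\le f_0(S)\text{ for all balanced }S\},\qquad f_T(S)=\max_{x\in Q_T}x(S).$$
Singletons are balanced, so $Q_T$ is a polytope and $f_T$ is XOS. By construction, $f_T(T)\le1/2$.

**Lemma 3.5.** *Every balanced $S$ satisfies $f_T(S)=f_0(S)$.*

*Proof.* Assume $S\ne\emptyset$, and put $a=|S\cap T|$, $b=|S\setminus T|$ and $s=a+b$. We need $x\in Q_T$ with $x(S)=g(s)$. If $a\,g(s)/s\le1/2$, then $x=(g(s)/s)1_S$ works, by concavity.

Assume therefore that $a\,g(s)/s>1/2$. Then $h_\kappa(s)>1/4$, so (3.1) gives $s>5\delta^2$. Balance gives $a\le(\sqrt b+\delta)^2$. These two facts force $b>\delta^2$, and hence $s<5b$.

Let $x$ vanish outside $S$. Give it the value $u$ on $S\cap T$ and the value $w$ on $S\setminus T$, where
$$u=\frac1{2a},\qquad w=\frac{g(s)-1/2}{b}>0.$$
Then $x(T)=1/2$ and $x(S)=g(s)$.

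Let $S'$ be any nonempty balanced bundle. Put $a'=\min\{a,|S'\cap T|\}$ and $b'=\min\{b,|S'\setminus T|\}$. We have $x(S')\le ua'+wb'$ and $g(a'+b')\le f_0(S')$. So it suffices to prove
$$ua'+wb'\le g(a'+b').\tag{3.2}$$

Both bundles are balanced, so $\sqrt{a'}\ge\sqrt{b'}-\delta$. The function $t\mapsto\max\{0,\sqrt t-\delta\}^2$ is convex, and its tangent at $b$ yields
$$a'\ge(1-\delta/\sqrt b)(b'-\delta\sqrt b).$$
Put $a_0=(\sqrt b-\delta)^2\le a$ and $b_0=\delta\sqrt b<b$. Then $(a',b')$ lies in the convex hull of
$$(0,0),\quad(a,0),\quad(a,b),\quad(a_0,b),\quad(0,b_0).$$
Since $g$ is concave, it is enough to check (3.2) at these five points.

- At $(0,0)$ it is trivial, and at $(a,b)$ it holds with equality.
- At $(a,0)$, we have $ua=1/2<a\,g(s)/s\le g(a)$.
- At $(0,b_0)$, (3.1) and $s<5b$ give
$$wb_0\le h_\kappa(s)\frac\delta{\sqrt b}\le\frac12\sqrt{\frac s{20b}}\le\frac14\le g(b_0).$$
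- At $(a_0,b)$, balance gives $\sqrt{a_0}\ge\sqrt a-2\delta$. Thus
$$\sqrt{a_0+b}+\sqrt\kappa\ge\sqrt2(\sqrt a-2\delta)+\sqrt{20}\,\delta\ge\sqrt{2a}.$$
So $g'\le u$ on $[a_0+b,s]$, and $g(a_0+b)\ge g(s)-u(a-a_0)=ua_0+wb$. ∎

*Proof of Theorem 3.3.* Draw $T$ uniformly from $2^N$. Fix the random bits, and let $p$ be the output on $f_0$. By Lemma 3.1, applied to $T$ and its complement, a fixed bundle is unbalanced with probability at most $2e^{-k}$. So with probability at least $9/10$, the bundle $N$ and all queries in the run on $f_0$ are balanced. In that case the algorithm outputs $p$ on $f_T$, and $f_T(N)=g(n)$.

By symmetry, $p(T)\ge p(N)/2$ with probability at least $1/2$. On this event, $p\in P_{f_T}$ implies $p(N)\le1$. Hence if $\alpha<g(n)$, the algorithm fails with probability at least $2/5$ on some fixed $f_T$. Finally, $g(n)\ge\ln(n/(40k))-2$ by (3.1). ∎

We can now combine the upper and lower bounds.

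**Corollary 3.1.** *Let $q\ge n^3$, and suppose that $L=\ln(n/\ln q)$ exceeds a suitable absolute constant. For XOS valuations, the best ratio achievable with $q$ value queries is $L\pm O(1)$. With $q$ value and demand queries, it lies between $L-\ln L-O(1)$ and $L-\ln L+\ln\ln L+O(1)$.*

*Proof.* The lower bounds follow from Theorems 3.1 and 3.3, since $\ln q\le\ln(20(q+1))\le2\ln q$. For the value-query upper bound, use Theorem 2.1 with $k=\lfloor\log_2(q/2)\rfloor$.

For the demand-query upper bound, use Theorem 2.2 with $j=\lfloor\ln q/(4\ln L)\rfloor$. This is positive because $\ln q\ge L$. We have $L\le\ell\le L+\ln\ln L+\ln8\le2L$, and $(e\ell)^j\le L^{2j}\le\sqrt q$. ∎

## 4 Valuations with Few Clauses Admit a Constant Ratio

Suppose the algorithm is told that $f$ has at most $R\ge2$ clauses, but can access $f$ only through queries. Write $\ln^+z=\max\{0,\ln z\}$.

**Theorem 4.1.** *For every integer $k\ge1$, a randomized algorithm finds $\alpha$-supporting prices for such valuations, where*
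$$\alpha=8\Bigl(1+\ln^+\frac{32\ln R}k\Bigr),$$
*using one demand query and $O(n^2)+2^k$ value queries. In particular, $O(n^2+R)$ queries suffice for $\alpha=33$.*

*Proof.* Scale so that $f(N)=1$. Let $N_t$ contain each item independently with probability $t$. The algorithm outputs the vector with the largest total among the following candidates, all of which lie in $P_f$.

1. Eight independent copies of $\mu^{N_t}$, each with $t$ uniform in $[1/2,1]$.
2. The output of Theorem 2.1 on a bundle $D$ demanded at the uniform price $\lambda=1/(32\ln R)$, with parameter $\min\{k,|D|\}$. If $D=\emptyset$, use the zero vector.

Let $F(t)=\mathbb E f(N_t)$, so that $tF'(t)=\mathbb E\,\mu^{N_t}(N)$.

First suppose that $F(1/2)\le3/4$. A candidate of the first kind has expected total $2\int_{1/2}^1tF'(t)\,dt\ge1/4$, and its total is at most 1. So its total is at least $1/8$ with probability at least $1/7$. One of the eight copies achieves this with probability at least $1-(6/7)^8>2/3$.

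Now suppose that $F(1/2)>3/4$. Split each clause as $a=a'+a''$, where $a_i'=\min\{a_i,\lambda\}$. Then $a''(N)\le U(\lambda)$. The variable $a'(N_{1/2})$ has mean at most $1/2$. By Hoeffding's lemma it is sub-Gaussian with variance proxy $\sum_i(a_i')^2/4\le\lambda/4$. Bounding the expected maximum over the clauses gives
$$F(1/2)\le U(\lambda)+\frac12+\sqrt{\frac{\lambda\ln R}2}=U(\lambda)+\frac58.$$
Thus $f(D)\ge U(\lambda)>1/8$. Also $|D|\le f(D)/\lambda\le32\ln R$, so the second candidate has the required ratio. For the last assertion, take $k=\lceil\log_2R\rceil$. ∎

An XOS valuation on $m$ items needs at most $2^m$ clauses. We can therefore apply Theorem 3.1 on $m=\min\{n,\lfloor\log_2R\rfloor\}$ items and make the other items worthless. Together with Theorems 2.1 and 4.1, this shows that for large $n$ and $q\ge n^3$ value and demand queries, the best ratio is
$$\Theta\Bigl(1+\ln^+\frac{\min\{n,\ln R\}}{\ln q}\Bigr).$$

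## 5 A Tight Bound for the Quadratic Program

In [1], supporting prices serve to find a point of $P_f$ that approximates
$$\mathrm{OPT}(f)=\max\Bigl\{\sum_ix_i^2 : x\in P_f\Bigr\}.$$
Lemma 2.3 of that paper achieves ratio $O(\log^4n)$. Three of these logarithms can be removed, and the fourth cannot.

**Theorem 5.1.** *For subadditive $f$, a deterministic algorithm finds a $4(1+\ln n)$-approximate solution with $O(n)$ value and demand queries. For every fixed integer $d\ge1$, a randomized algorithm making $n^d$ such queries has ratio $\Omega_d(\log n)$, even on XOS valuations.*

*Proof.* For the upper bound, output the vector $\lambda1_{D_\lambda}$ of Section 2 that maximizes $\lambda^2|D_\lambda|$. Call this maximum $W$. Then $U(\lambda)=\int_\lambda^\infty|D_t|\,dt\le W/\lambda$. So a bundle of size $s$ has value at most
$$\inf_{\lambda>0}(W/\lambda+\lambda s)=2\sqrt{Ws}.$$
The $s$-th largest coordinate of any $x\in P_f$ is therefore at most $2\sqrt{W/s}$. Summing squares gives $\mathrm{OPT}(f)\le4W(1+\ln n)$.

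For the lower bound, let $n$ be large, and set $J=\lfloor(\log_2n)/8\rfloor$, $t=4d+4$ and $c=1/(5t+5)$. Fix disjoint blocks $B_1,\dots,B_J$ of size $\lceil n^{3/4}\rceil$. Choose $A_j\subseteq B_j$ uniformly at random with $|A_j|=4^j$. Define
$$f_0(S)=\max_j2^{-j}\min\{|S\cap B_j|,4^j\},\qquad z=c\sum_j2^{-j}1_{A_j},\qquad f_1(S)=\max\{f_0(S),z(S)\}.$$
Both valuations are XOS, and $z$ shows that $\mathrm{OPT}(f_1)\ge c^2J$.

We claim that $\mathrm{OPT}(f_0)\le2$. A vector $x\in P_{f_0}$ vanishes outside the blocks. Let $T_j$ index its $2^j$ largest coordinates in $B_j$, and put $u_j=x(T_j)$. Then $\sum_ju_j\le f_0(\bigcup_jT_j)=1$. The squares on $T_j$ sum to at most $2^{-j}u_j$. Those on $B_j\setminus T_j$ sum to at most $2^{-j}u_j\,x(B_j)\le u_j$. This proves the claim.

Now fix the random bits, and consider a query in the run on $f_0$.

- For a value query $S$, let $E_j=S\cap B_j$ and $v=f_0(S)$.
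- For a demand query $\pi$, let $E_j=\{i\in B_j:\pi_i\le2^{-j-1}\}$, and let $v$ be the maximum utility under $f_0$.

In both cases $v\ge2^{-j-1}\min\{|E_j|,4^j\}$. If $|E_j|<4^j$, then
$$\Pr[|E_j\cap A_j|\ge t]\le(16^j/|B_j|)^t\le n^{-d-1}.$$
So with probability $1-o(1)$, none of these events occurs for any query or block. Assume this. Blocks with $|E_j|\ge4^j$ satisfy $2^j\le2v$, and blocks with $E_j\ne\emptyset$ satisfy $2^{-j}\le2v$. Summing two geometric series,
$$c\sum_j2^{-j}|E_j\cap A_j|\le c(4v+4tv)=\tfrac45v.$$

For a value query, the left side equals $z(S)$, so the answer is the same under $f_1$. For a demand query, it bounds $\max_S\{z(S)-\pi(S)\}$, so the demanded bundles are the same when $v>0$. They are also the same when $v=0$, because then $\pi_i>z_i$ on every block.

Thus the two runs coincide with probability $1-o(1)$. With probability at least $1/3-o(1)$, their common output is correct for both valuations. The ratio is therefore at least $c^2J/2$. ∎
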